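\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Iteration Complexity Bounds\\ for Variational Quantum Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On near-term quantum hardware, the objective of a variational quantum algorithm (VQA) is measured with an error whose mean is not zero. Kungurtsev, Korpas, Marecek and Zhu stated iteration complexity bounds for two derivative-free methods in this setting: the two-point approximation and SPSA.

In this paper, we derive both bounds from one scalar identity. The proof needs no smoothed objective, and it estimates neither the bias nor the variance of the gradient estimator. The original bounds are false as printed. We prove them with five corrections and show by example that each correction is needed. The remaining terms are kept or improved, and our asymptotic error for SPSA is attained.
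\end{abstract}

\section{Introduction}

A variational quantum algorithm tunes the parameters $\theta\in\R^p$ of a quantum circuit so as to minimize an expectation value $f(\theta)$. The device does not return this value exactly. It returns
\[
F(\theta,\xi)=f(\theta)+n(\theta,\xi),\qquad \xi\sim\chi(\theta),
\]
and gate and read-out errors give $n$ a nonzero mean, which repeated measurement does not remove. A classical optimizer forms a gradient estimate $g_k$ from two such evaluations and sets
\begin{equation}\label{eq:sa}
\theta_{k+1}=\theta_k-\alpha_kg_k .
\end{equation}

The main result of Kungurtsev, Korpas, Marecek and Zhu~\cite[Theorems 3.1 and 3.2]{KKMZ} concerns two choices of $g_k$, the two-point approximation and Simultaneous Perturbation Stochastic Approximation (SPSA). It says that $K$ iterations bring the least expected squared gradient norm down to $O(K^{-1/2})$ plus an explicit asymptotic error. The two methods are treated separately there, by means of Gaussian smoothing estimates in one case and Spall's bias lemma in the other.

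\paragraph{Our contribution}
We give one short, self-contained proof for both methods. The idea is easiest to see for a perturbation $\Delta$ with independent $\pm1$ entries. Then $g=(s+e)\Delta$, where $s=\langle\nabla f(\theta),\Delta\rangle$ and the scalar $e$ collects all errors. If $\nabla f$ is $L$-Lipschitz and $\alpha=1/(Lp)$, one step decreases $f$ by at least
\[
\frac{\alpha}{2}\bigl[2(s+e)s-(s+e)^2\bigr]=\frac{\alpha}{2}\,(s^2-e^2).
\]
Since $\E s^2=\|\nabla f(\theta)\|^2$, it only remains to bound $e$ and to sum over the iterations. Lemma~\ref{lem:step} adapts this identity to Gaussian directions, general SPSA perturbations and mean-zero noise.

The inequalities of~\cite{KKMZ} cannot be proved verbatim, because they fail on elementary examples. We prove corrected statements for both methods and both step-size regimes, with the same noise model and the same classes of objectives and perturbations.

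Section~\ref{sec:back} recalls the methods and earlier analyses. Section~\ref{sec:res} states the theorems and lists the corrections. Section~\ref{sec:ex} shows that the corrections are needed, and Section~\ref{sec:conc} concludes. The whole proof of the theorems is in Appendix~\ref{app:proof}. Appendix~\ref{app:const} converts two constants to the form used in~\cite{KKMZ}.

\section{Background}\label{sec:back}

\subsection{Variational Quantum Algorithms}
A typical objective is $f(\theta)=\langle\psi_0|U(\theta)^\dagger OU(\theta)|\psi_0\rangle$. Here $O$ is a Hermitian matrix, and $U(\theta)$ is a product of fixed unitaries and gates $\exp(-\mathrm{i}\theta_jH_j)$ with Hermitian $H_j$. Such an $f$ is bounded, and so is each of its partial derivatives of any order. It therefore meets the smoothness assumptions below. No other feature of the circuit is used.

\subsection{Derivative-Free Optimization}
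The starting point $\theta_1$, the step sizes $\alpha_k>0$ and the radius $c>0$ are deterministic. Each iteration draws a perturbation $\Delta\in\R^p$ independently of the past. The estimate is $g=qv$, with a scalar $q$ and a direction $v$.
\begin{itemize}
\item The \emph{two-point approximation}~\cite{NS} takes $\Delta\sim\mathcal N(0,I)$ and
\[
q=\frac{F(\theta+c\Delta,\xi)-F(\theta,\xi')}{c},\qquad v=\Delta .
\]
\item \emph{SPSA}~\cite{Spall} takes $\Delta$ with i.i.d.\ symmetric nonzero entries and
\[
q=\frac{F(\theta+c\Delta,\xi)-F(\theta-c\Delta,\xi')}{2c},\qquad v=(\Delta_1^{-1},\dots,\Delta_p^{-1}).
\]
\end{itemize}
After $K$ iterations, $R$ denotes an index drawn independently of the run, with $\mathbb P(R=k)=\alpha_k/\sum_{l\le K}\alpha_l$. We write $D=f(\theta_1)-\inf f$. For comparison with~\cite{KKMZ} only, we also write $f_c(\theta)=\E f(\theta+c\Delta)$ with Gaussian $\Delta$, and $D_c=f_c(\theta_1)-\inf f_c$.

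\subsection{A Review of Guarantees for Biased Function Evaluations}
Let $\sigma$ be the noise level and $b$ the bias level. These and the constants $B_j$ are defined in Section~\ref{sec:res}. For $\alpha_k=\alpha/\sqrt K$, the bounds on $\min_{k\le K}\E\|\nabla f(\theta_k)\|^2$ printed in~\cite{KKMZ} are
\begin{gather}
\frac{4D_c}{\alpha\sqrt K}+\frac{2L}{\sqrt K}\Bigl(\sigma^2+\frac{8b^2}{c^2}\Bigr)+\Bigl[\frac{2b^2}{c^2}+\frac{c^2}{2}L(p+3)^3\Bigr],\label{eq:old1}\\
\frac{4D}{\alpha\sqrt K}+\frac{2L\alpha}{\sqrt K}\Bigl(\frac{\sigma^2B_3^2}{c^2}+2b_0c^2+\frac{2b^2B_3^2}{c^2}\Bigr)+\Bigl[b_0c^2+\frac{b^2B_3^2}{c^2}\Bigr].\label{eq:old2}
\end{gather}
The first is for the two-point method with $\alpha\le L/4$. The second is for SPSA with $\alpha\le L/2$, and $b_0$ is an unspecified function of $B_0,B_1,B_2,p$. For $\alpha_k=\alpha/k^\gamma$ with $\gamma\in(1/2,1]$, the same expressions with $K^\gamma$ in place of $\sqrt K$ are stated as bounds on $\E\|\nabla f(\theta_R)\|^2$.\footnote{Both statements print the gap as $f_c(\theta_k)-f_c^*$, with a free index $k$. We read it as the initial gap of the function that the respective proof telescopes: $f_c$ for the two-point method and $f$ for SPSA.}

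\subsection{A Review of Proof Techniques}
The usual analysis bounds the bias of $g$, then bounds its variance, and then applies a descent inequality. Nesterov and Spokoiny~\cite{NS} and Ghadimi and Lan~\cite{GL} obtain the two bounds through $f_c$. The last stage is developed for general biased oracles by Ajalloeian and Stich~\cite{AS}, by Bhavsar and Prashanth~\cite{BP}, and in the review of Berahas, Cao and Scheinberg~\cite{BCS}. Qin~\cite{Qin} carries out all three stages for SPSA with $\pm1$ perturbations and unbiased measurement noise.

Several ingredients of our proof come from earlier work. The telescoping sum and the random index $R$ are as in~\cite{GL}. Hu et al.~\cite{Hu} describe both methods by a pair $(\Delta,v)$. Dvurechensky, Gorbunov and Gasnikov~\cite{DGG} treat a difference quotient as a directional derivative with a stochastic and a bounded error; see also Kozak et al.~\cite{Kozak}. Completing the square is classical for inexact gradient descent. A bias bound that gains a dimension factor by testing against a single direction appears in Chayti, Mirrokni and Jaggi~\cite[Proposition 12]{CMJ}.

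The closest argument we know is the pathwise one-step estimate of Ye~\cite[Lemma 1]{Ye}. It also avoids $f_c$, but it concerns unbiased evaluations of a strongly convex objective, with steps normalized by $\|\Delta\|^2$. What we add is the corrected direction $u=v-\lambda\Delta$ of Lemma~\ref{lem:step}. It absorbs the gradient's contribution to the quadratic term of the descent inequality, and it applies to both methods without modifying them.

\section{Iteration Complexity Results}\label{sec:res}

We use the noise model of~\cite{KKMZ}, with the conditioning made explicit.

\begin{assumption}\label{as:noise}
Given the past and the current perturbation, the sample used at a query point $\theta$ has law $\chi(\theta)$. Under this law, $n(\theta,\xi)=r+\beta$, where
\[
\E r=0,\qquad \E r^2\le\sigma^2,\qquad |\beta|\le b\ \text{ almost surely}.
\]
\end{assumption}
The parts $r$ and $\beta$ may be dependent, and so may the two samples of one iteration. Of the samplewise Lipschitz condition in~\cite{KKMZ}, we need only what it gives for $f$.

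\begin{assumption}\label{as:lip}
The function $f$ is bounded below, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\paragraph{Guarantees for the Biased Two-Point Approximation}
Each bound has three terms. They come from the initial gap $D$, a noise constant $V$ and an asymptotic error $Z$.

\begin{theorem}\label{th:two}
Let Assumptions~\ref{as:noise} and~\ref{as:lip} hold, and run~\eqref{eq:sa} with the two-point approximation and steps $\alpha_k\le1/(16Lp)$. Put
\[
V=\frac{16Lp\sigma^2}{c^2},\qquad Z=\frac{2b^2}{c^2}+\frac32c^2L^2p(p+2).
\]
\begin{enumerate}
\item For a fixed budget $K$ and $\alpha_k=\alpha/\sqrt K$,
\begin{equation}\label{eq:fixed}
\min_{k\le K}\E\|\nabla f(\theta_k)\|^2\le\frac{2D}{\alpha\sqrt K}+\frac{\alpha V}{\sqrt K}+Z .
\end{equation}
\item For $\alpha_k=\alpha/k^\gamma$ with $\gamma\in(1/2,1]$,
\begin{equation}\label{eq:dim}
\E\|\nabla f(\theta_R)\|^2\le\frac{2D}{\alpha S_K}+\frac{2\gamma}{2\gamma-1}\,\frac{\alpha V}{S_K}+Z,
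\end{equation}
where $S_K=\sum_{k\le K}k^{-\gamma}\ge\max\{K^{1-\gamma},\ln K\}$.
\end{enumerate}
\end{theorem}

\paragraph{Guarantees for SPSA}
The next assumption collects the conditions that the proof in~\cite{KKMZ} invokes at each SPSA iteration.

\begin{assumption}\label{as:spsa}
At every iteration, almost surely, $|\Delta_i|\le B_0$ and $|\Delta_i|^{-1}\le B_3$. Moreover, $f$ is three times differentiable near the segment joining the two query points, and its third partial derivatives are bounded there by $B_2$ in absolute value.
\end{assumption}

\begin{theorem}\label{th:spsa}
Let Assumptions~\ref{as:noise}--\ref{as:spsa} hold, and run~\eqref{eq:sa} with SPSA and steps $\alpha_k\le1/(4LpB_0^2B_3^2)$. Then~\eqref{eq:fixed} and~\eqref{eq:dim} hold in their respective regimes, with
\[
V=\frac{2Lp\sigma^2B_3^2}{c^2},\qquad Z=\Bigl(b_0c^2+\frac{bB_3}{c}\Bigr)^2,\qquad b_0=\frac{B_2B_3(pB_0)^3}{6}.
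\]
\end{theorem}

Both proofs are in Appendix~\ref{app:proof}. They also cover other step sequences and radii $c_k$ that vary with $k$; see~\eqref{eq:sum}.

\paragraph{Discussion and Comparison}
The theorems make five corrections to~\eqref{eq:old1} and~\eqref{eq:old2}. We do not claim that the constant factors in (1)--(4) are optimal.
\begin{enumerate}
\item[(1)] The step size is limited by a multiple of $1/(Lp)$, or of $1/(LpB_0^2B_3^2)$ for SPSA, instead of a multiple of $L$.
\item[(2)] For both methods, the noise term is proportional to $\alpha p\sigma^2/c^2$.
\item[(3)] With diminishing steps, the rate is $O(1/S_K)$ instead of $O(K^{-\gamma})$.
\item[(4)] The asymptotic error of the two-point method contains $L^2$ instead of $L$.
\item[(5)] The asymptotic error of SPSA is the square of a sum. For $c\le1$ it is at most $2[b_0^2c^2+b^2B_3^2/c^2]$, which is the printed form up to a factor $2$ and a renaming of $b_0$.
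\end{enumerate}
Nothing else is lost. The first term is halved, and the bias no longer enters the decaying terms. The factor $(p+3)^3$ improves to $3p(p+2)$. Appendix~\ref{app:const} recovers the gap $D_c$ of~\eqref{eq:old1}. It also gives a constant $b_0$ that depends only on $B_0,B_2,p$ and a bound $B_1\ge\E|\Delta_i|^{-1}$, as in~\eqref{eq:old2}.

\section{Analytical Examples}\label{sec:ex}

The examples are numbered like the corrections, and the proof does not use them. In all of them $F(\theta,\xi)=f(\theta)+\xi$, so the samplewise Lipschitz condition of~\cite{KKMZ} holds too.

\subsection*{A quadratic objective}
Let $f(\theta)=\|\theta\|^2/2$ and $b=0$, with independent errors $\pm\sigma$ of mean zero. Put $m_k=\E\|\nabla f(\theta_k)\|^2$. Then $L=1$ and $D=D_c=m_1/2$. For either method, $q=\langle\theta,\Delta\rangle+y$ with $y$ even in $\Delta$. The next iterate is the sum of the even term $\theta-\alpha_k\langle\theta,\Delta\rangle v$ and the odd term $-\alpha_kyv$, whose inner product has mean zero. Hence
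\begin{equation}\label{eq:quad}
m_{k+1}\ge(1-2\alpha_k+M\alpha_k^2)\,m_k+\frac{\alpha_k^2\sigma^2}{2c^2}\,\E\|v\|^2,\qquad M=\E\bigl[\Delta_1^2\|v\|^2\bigr].
\end{equation}
For Gaussian or $\pm1$ perturbations, $M\ge p$ and $\E\|v\|^2=p$. For SPSA with $|\Delta_i|$ equally likely to be $B_0$ or $1/B_3$, we have $M\ge(p-1)B_0^2B_3^2/4$.

\begin{enumerate}
\item[(1)] If $\alpha_k=\alpha/\sqrt K\ge2/M$, then $m_k\ge m_1$ for all $k$. If also $\alpha\sqrt K>2$, the printed bounds fail for large $m_1$. For instance, take $\alpha=1/4$, $K=100$ and $p=80$.

\item[(2)] Use Gaussian or $\pm1$ perturbations. Let $\alpha_k=h=\alpha/\sqrt K\le1/2$, $\alpha\sqrt K\ge4$ and $m_1=hp\sigma^2/(4c^2)$. By~\eqref{eq:quad}, $m_{k+1}\ge(1-2h)m_k+2hm_1$, so $m_k\ge m_1$ for all $k$. The first printed term is at most $m_1/2$. The other terms must therefore add up to at least $\alpha p\sigma^2/(8c^2\sqrt K)$. For large $p$ and $\sigma$, the printed ones do not.

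\item[(3)] With diminishing steps, the event $R=1$ alone gives $\E\|\nabla f(\theta_R)\|^2\ge m_1/S_K$. The first printed term is $2m_1/(\alpha K^\gamma)$, and $S_K=o(K^\gamma)$. So the printed bounds fail when we take $K$, and then $m_1$, large.
\end{enumerate}

\subsection*{Two objectives of one parameter}
\begin{enumerate}
\item[(4)] Apply the two-point method to $f(\theta)=L\sin\theta$, with $\theta_1=0$, $b=\sigma=0$, $c=64$, $\alpha=1/(16L)$ and the budget $K=256^2$. The steps sum to $16/L$, and $|g|\le2L|\Delta|/c$. Thus $\E\theta_k^2\le1/4$ and $\E f'(\theta_k)^2\ge3L^2/4$ for all $k\le K$. Since $D_c\le L$, the bound~\eqref{eq:old1} is at most $L^2/4+32c^2L$, which is too small for large $L$.

\item[(5)] Apply SPSA with $\Delta=\pm1$, $\theta_1=0$ and $\sigma=0$. Let $f$ be smooth, compactly supported, and equal to $(c^2+b/c)\theta-\theta^3$ on $[-2c,2c]$. Let the bias be $-b\operatorname{sign}\theta$. Both evaluations return $0$, so the iterates never move, and
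\[
f'(\theta_k)^2=(c^2+b/c)^2\quad\text{for all }k .
\]
Here $B_0=B_1=B_3=1$ and $B_2=6$, so this value is exactly the $Z$ of Theorem~\ref{th:spsa}. As $K\to\infty$, the bound~\eqref{eq:old2} tends to $b_0c^2+b^2/c^2$. For any $b_0$ independent of $b$, this is too small once $b$ is large.
\end{enumerate}

\section{A Discussion and Conclusion}\label{sec:conc}

The principal conclusion of~\cite{KKMZ} stands: bounded bias leaves the fixed-budget rate at $O(K^{-1/2})$ and limits the accuracy that can be guaranteed. To prove it, one only has to control the error in the single number $q$ that each iteration computes.

We have not optimized how the finite-difference error depends on $p$. For the Gaussian method, smoothing gives a squared error of order $c^2L^2p$~\cite{BCCS}. The order $c^2L^2p^2$ that comes from Taylor's formula is already smaller than the corrected statement requires.

\appendix
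\section{Appendix: Proofs of the Theorems}\label{app:proof}

By Taylor's formula and Assumption~\ref{as:lip},
\begin{equation}\label{eq:taylor}
|f(\theta+h)-f(\theta)-\langle\nabla f(\theta),h\rangle|\le\tfrac L2\|h\|^2 .
\end{equation}
Since $\nabla f$ grows at most linearly, the iterates have finite second moments by induction, and all expectations below are finite.

We fix one iteration, condition on the past and drop the index $k$. Thus $\alpha$ is the current step and $\theta^+=\theta-\alpha qv$. Subscripts denote coordinates. Put $a=\nabla f(\theta)$ and $s=\langle a,\Delta\rangle$, and let $r+\beta$ and $r'+\beta'$ be the errors of the two evaluations.

\begin{lemma}\label{lem:step}
For either method, write $q=s+e+z$ with $\E[zv]=0$. Let $\lambda\ge2L\alpha\|v\|^2$ be a constant or a fixed multiple of $\|\Delta\|^2$, and put $u=v-\lambda\Delta$. If $\mu>0$ and $\E u_1^2\le\mu\,\E[\Delta_1u_1]$, then
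\[
\|a\|^2\le\frac2\alpha\,\E\bigl[f(\theta)-f(\theta^+)\bigr]+\E\bigl[(\mu+\lambda)e^2+\lambda z^2\bigr].
\]
\end{lemma}

\begin{proof}
Let $t=\langle a,v\rangle$ and $w=\langle a,u\rangle=t-\lambda s$. By~\eqref{eq:taylor} and $q^2\le2(s+e)^2+2z^2$,
\begin{align}
\frac2\alpha\bigl[f(\theta)-f(\theta^+)\bigr]&\ge2qt-\lambda(s+e)^2-\lambda z^2\notag\\
&=st+2zt+(sw+2ew-\lambda e^2)-\lambda z^2\label{eq:id}\\
&\ge st+2zt+(sw-w^2/\mu)-(\mu+\lambda)e^2-\lambda z^2 .\notag
\end{align}
Changing the sign of $\Delta_i$ preserves the law of $\Delta$ and reverses only the $i$-th coordinates of $\Delta$, $v$ and $u$. So products of different coordinates have mean zero. As the coordinates are exchangeable,
\[
\E[st]=\|a\|^2\,\E[\Delta_1v_1]=\|a\|^2,\qquad
\E[sw-w^2/\mu]=\|a\|^2\,\E[\Delta_1u_1-u_1^2/\mu]\ge0 .
\]
Finally $\E[zt]=0$, and the lemma follows on taking expectations.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:two} and~\ref{th:spsa}]
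We show for each method that the last expectation in the lemma is at most $\alpha V+Z$, and then sum.

\medskip\noindent\emph{Two-point approximation.}
Take $\lambda=2L\alpha\|\Delta\|^2$ and $\mu=1$. The first three moments of $\|\Delta\|^2$ are $p$, $p(p+2)$ and $p(p+2)(p+4)$. The step-size bound gives $\E\lambda=2L\alpha p\le1/8$ and $2L\alpha(p+4)\le1$. Hence $\E[(1+\lambda)\|\Delta\|^4]\le2p(p+2)$, and
\[
\E[\Delta_1u_1-u_1^2]=\tfrac1p\,\E\bigl[\lambda(1-\lambda)\|\Delta\|^2\bigr]=2L\alpha(p+2)\bigl(1-2L\alpha(p+4)\bigr)\ge0 .
\]
Take $z=(r-r'-\beta')/c$. The second query point is $\theta$, so $\E[z\mid\Delta]$ does not depend on $\Delta$, and $\E[zv]=0$. By Assumption~\ref{as:noise} and~\eqref{eq:taylor},
\[
\E[z^2\mid\Delta]\le\frac{8\sigma^2+2b^2}{c^2},\qquad
e^2\le\Bigl(\frac bc+\frac{Lc}{2}\|\Delta\|^2\Bigr)^2\le\frac{3b^2}{2c^2}+\frac34L^2c^2\|\Delta\|^4 .
\]
Therefore
\[
\E\bigl[(1+\lambda)e^2+\lambda z^2\bigr]\le\frac{16L\alpha p\sigma^2}{c^2}+\Bigl(\frac32\cdot\frac98+\frac28\Bigr)\frac{b^2}{c^2}+\frac32L^2c^2p(p+2)\le\alpha V+Z .
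\]

\medskip\noindent\emph{SPSA.}
Take $\lambda=2L\alpha pB_3^2\le1/(2B_0^2)$ and $\mu=B_3^2-\lambda$, which is positive because $B_0B_3\ge1$. Then
\[
\Delta_1u_1=1-\lambda\Delta_1^2\ge\tfrac12,\qquad u_1^2=(\Delta_1^{-2}-\lambda)\,\Delta_1u_1\le\mu\,\Delta_1u_1 .
\]
Take $z=(r-r')/(2c)$, so that $\E[zv]=0$ and $\E z^2\le\sigma^2/c^2$. In the Taylor expansions of $f(\theta\pm c\Delta)$, the quadratic terms agree, and each remainder is at most $B_2(cpB_0)^3/6$ in absolute value. Thus
\[
|e|\le\varepsilon:=\frac bc+\frac{B_2(pB_0)^3c^2}{6},\qquad
\E\bigl[(\mu+\lambda)e^2+\lambda z^2\bigr]\le B_3^2\varepsilon^2+\frac{\lambda\sigma^2}{c^2}=\alpha V+Z .
\]

\medskip\noindent\emph{Summation.}
Restore the index $k$ and take total expectations. For both methods,
\begin{equation}\label{eq:one}
\alpha_k\E\|\nabla f(\theta_k)\|^2\le2\,\E\bigl[f(\theta_k)-f(\theta_{k+1})\bigr]+\alpha_k(\alpha_kV+Z).
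\end{equation}
Summing over $k\le K$ gives
\begin{equation}\label{eq:sum}
\E\|\nabla f(\theta_R)\|^2\le\frac{2D+T}{A},\qquad A=\sum_{k\le K}\alpha_k,\quad T=\sum_{k\le K}\alpha_k(\alpha_kV+Z).
\end{equation}
If the radius varies, the same holds with $V$ and $Z$ evaluated at $c_k$ in the $k$-th summand.

For $\alpha_k=\alpha/\sqrt K$ we have $A=\alpha\sqrt K$ and $\sum\alpha_k^2=\alpha^2$. A minimum is at most an average, so~\eqref{eq:fixed} follows. For $\alpha_k=\alpha/k^\gamma$ we have $A=\alpha S_K$ and $\sum\alpha_k^2\le2\gamma\alpha^2/(2\gamma-1)$, which gives~\eqref{eq:dim}.
\end{proof}

\section{The Constants in Their Original Form}\label{app:const}

This appendix serves only the term-by-term comparison with~\eqref{eq:old1} and~\eqref{eq:old2}.

\paragraph{The smoothed gap}
Averaging~\eqref{eq:taylor} gives $|f_c-f|\le Lc^2p/2$, so $D\le D_c+Lc^2p$. We claim that
\[
\E\|\nabla f(\theta_R)\|^2\le\frac{2D_c+T}{A}+2L^2c^2p .
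\]
If $LA\ge1$, this follows from~\eqref{eq:sum}. Suppose that $LA<1$. Summing~\eqref{eq:one} up to $k-1$ gives $2\,\E[f(\theta_k)-\inf f]\le2D+T$ for $k\le K$. Also $\|\nabla f\|^2\le2L(f-\inf f)$, by~\eqref{eq:taylor} with $h=-\nabla f(\theta)/L$. Hence $\E\|\nabla f(\theta_k)\|^2\le L(2D+T)$, and the claim follows because $L<1/A$.

Since $\frac32p(p+2)+2p\le\frac12(p+3)^3$, Theorem~\ref{th:two} also holds with $D_c$ in place of $D$ and with
\[
Z=\frac{2b^2}{c^2}+\frac{c^2}{2}L^2(p+3)^3 .
\]

\paragraph{The constant $b_0$}
Suppose that $\E|\Delta_i|^{-1}\le B_1$. In the SPSA case of the proof, $\E[sw]\ge\|a\|^2/2$ and $\lambda\le B_0^{-2}\le B_1^2$. Also $|u_i|\le|\Delta_i|^{-1}$, so $\E|w|\le\sqrt p\,B_1\|a\|$. The term in parentheses in~\eqref{eq:id} therefore has mean at least
\[
\tfrac12\|a\|^2-2\varepsilon\sqrt p\,B_1\|a\|-B_1^2\varepsilon^2\ge-3pB_1^2\varepsilon^2 .
\]
So~\eqref{eq:one} holds with $Z=\min\{B_3^2,3pB_1^2\}\,\varepsilon^2$. In particular, Theorem~\ref{th:spsa} also holds with $b_0=\sqrt{3p}\,B_1B_2(pB_0)^3/6$.

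\end{document}
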